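# The likelihood threshold of the functional ANOVA model with t-process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust functional ANOVA model of Zhang, Chen, Wang and Wu, every curve has its own squared exponential plus linear kernel, and all parameters are fitted by penalized likelihood. We determine how rich the mean can be before this fit ceases to exist. Suppose each curve has $n$ readings and $p$ covariates in general position, the mean space has dimension $L$ and contains the constants, and the kernel parameters and error scale are unrestricted. For Gaussian or extended t-process errors there is a threshold $L^*(n,p)$, independent of the number of curves. The likelihood is unbounded for every data set if $L\ge L^*$, and bounded for almost every data set if $L<L^*$. For large $n\ge(4+\delta)^p$ we prove that $L^*=\lfloor (n-p)/2\rfloor+2$, about half the dimension needed to interpolate. The constant 4 is sharp, and $L^*\sim\sqrt{2n}$ when $\sqrt n\ll p\ll n$. Below the threshold, the least number of altered readings that destroys the estimator is almost surely $L^*-L$, under either error law.

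## 1. Introduction

Functional ANOVA models compare groups of curves, such as weather records from several regions or the market penetration of a product in several countries. To describe individual curves as well as group means, Zhang et al. (2018) proposed the concurrent model
$$
y_{ij}(t)=\mu(t)+\alpha_i(t)+\tau_{ij}(u_{ij}(t))+\sigma\varepsilon_{ij}(t),\qquad j=1,\dots,J_i,\quad i=1,\dots,I,\tag{1.1}
$$
with $\sum_i\alpha_i=0$. The functions $\mu$ and $\alpha_i$ are penalized splines in time. The random effect $\tau_{ij}$ is a Gaussian process (GP) in a $p$-dimensional covariate, with kernel parameters specific to the curve. The error is an extended t-process (ETP; Wang et al., 2017). Their Theorem 1 states that the resulting estimators have bounded influence functions, unlike those based on Gaussian errors.

An influence function describes an estimator locally and presupposes that it exists. We ask how far such a statement can be extended to the global maximizer. For which spline spaces is the likelihood bounded, and how many altered readings can it withstand?

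Unbounded likelihoods are familiar from normal mixtures (Kiefer and Wolfowitz, 1956) and Student regression (Fernández and Steel, 1999), where the mean fits some observations exactly. Exact thresholds are studied for Gaussian graphical models (Gross and Sullivant, 2018).

For GP regression, the closest result is due to Karvonen and Oates (2023). For noiseless data and Matérn-type kernels, they show that the likelihood diverges with the length-scale precisely when the data equal the mean plus a constant, and that estimating the mean does not remove the problem. Such data form a null set unless the mean functions and the constant span $\mathbb R^n$. Gu et al. (2018) give tail rates for anisotropic kernels under a nonsingular first-order expansion, a condition that fails for the squared exponential kernel (Muré, 2018). Muré treats smooth isotropic kernels and shows that, for almost all data, the likelihood with the mean *integrated out* stays bounded at large length-scales. Xu and Stein (2017), Pramanick and Karvonen (2026) and Qaqish et al. (2026) study estimation of the squared exponential kernel as $n$ grows.

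We show that when the mean is *maximized out*, the likelihood can be unbounded for all data long before the mean can interpolate, and we find the exact point at which this starts. To our knowledge no such threshold was known, even for one curve with Gaussian errors and one covariate.

The mechanism is the flat limit, in which a smooth kernel with long length-scales behaves like a polynomial model (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021; Barthelmé et al., 2023). In (1.1) the mean is a function of $t$ and the kernel is a function of $u(t)$. A spline in $t$ and a polynomial in $u$ can therefore share the work of interpolation. The likelihood pays for the polynomial directions that are used and gains from the collapse of the others. Balancing the two is an extremal problem about monomials, whose solution changes character at $n\approx4^p$.

Section 2 specifies the model. Section 3 gives the threshold, its size and its consequence for robustness. Section 4 contains examples and Section 5 concludes. Proofs are collected in two appendices.

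## 2. Functional ANOVA model

### 2.1. Random effects and errors

Let $Y_{ij}\in\mathbb R^n$ contain the readings of curve $(i,j)$ at $t_1,\dots,t_n$. Let $\mathcal S\subset\mathbb R^n$ be the span of the basis functions evaluated at these times. We assume that $\mathcal S$ contains the constant vector, as it does for B-splines, and that $L=\dim\mathcal S<n$. Then
$$
Y_{ij}=\mu_i+\tau_{ij}+\sigma\varepsilon_{ij},\qquad \tau_{ij}\sim N(0,K_{ij}),\tag{2.1}
$$
where the level means $\mu_1,\dots,\mu_I$ range freely over $\mathcal S$ and all random terms are independent.

For a curve with covariate values $u_1,\dots,u_n\in\mathbb R^p$, the covariance matrix is
$$
K_{ll'}=\theta_0\exp\Big\{-\frac12\sum_{k=1}^p\theta_k(u_{lk}-u_{l'k})^2\Big\}+\sum_{k=1}^p\eta_ku_{lk}u_{l'k}.\tag{2.2}
$$
Each curve has its own parameters $(\theta_0,\dots,\theta_p,\eta_1,\dots,\eta_p)\in(0,\infty)^{2p+1}$. The scale $\sigma>0$ is common.

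Fix $\nu>1$. Let $R,R_1,\dots,R_n$ be independent inverse gamma variables with shape $\nu$ and scale $\nu-1$. They have mean one and finite negative moments of every order. With an independent $Z\sim N(0,I_n)$, we consider three laws for $\varepsilon_{ij}$:

- **GP errors:** $Z$.
- **ETP errors:** $\sqrt R\,Z$.
- **Independent t (IT) errors:** $(\sqrt{R_l}\,Z_l)_{l\le n}$.

Zhang et al. (2018) define their model with ETP errors, but their computations use a product of univariate t densities. We therefore treat both.

### 2.2. Parameter estimation

The parameters are estimated by maximizing
$$
\ell=\sum_{i,j}\log p(Y_{ij})-\mathrm{PEN},\tag{2.3}
$$
where $p(Y_{ij})$ is the marginal density under (2.1). We allow PEN to be any finite nonnegative function of the spline coefficients.

Write $\tilde\ell$ for (2.3) with each IT marginal density replaced by its Gaussian approximation at a global mode of the random effect. This is the approximation (2.6) of Zhang et al. (2018), and it is displayed in (A.2) below.

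We identify $\gamma\in\mathbb N^p$, where $\mathbb N=\{0,1,\dots\}$, with the monomial $u^\gamma$ of degree $|\gamma|$. Put $v_\gamma=(u_l^\gamma)_{l\le n}$. For $Q\subset\{1,\dots,n\}$, let $\mathcal S_Q$ be the span of $\mathcal S$ and the coordinate vectors $e_l$, $l\in Q$. We require the covariates of each curve to be in general position:

**(G1)** Every square submatrix of the matrix with columns $v_\gamma$, $\gamma\in\mathbb N^p$, is nonsingular.

**(G2)** For every $Q$ and every finite set $A$ of nonconstant monomials, $\mathcal S_Q+\operatorname{span}\{v_\gamma:\gamma\in A\}$ has dimension $\min(n,\dim\mathcal S_Q+|A|)$.

For any $\mathcal S$, these conditions hold for Lebesgue-almost all covariate values (Lemma 1). In particular, they hold almost surely when the covariate values of a curve have a joint density.

## 3. Properties of the likelihood

### 3.1. The threshold

Let $1_k$ denote the $k$th linear monomial. A *weight* is a function $\omega:\mathbb N^p\to\mathbb R$ such that, for some steps $w\in(0,\infty)^p$ and some $T\in\mathbb R$,
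$$
\omega_\gamma=w\cdot\gamma-T\quad(|\gamma|\ne1),\qquad \omega_{1_k}\le w_k-T .
$$
It describes a path of kernels on which $u^\gamma$ receives variance of order $\zeta^{\omega_\gamma}$ as $\zeta\to0$. The inequality accounts for the linear part of (2.2). Define
$$
A(\omega)=\{\gamma:\omega_\gamma\le0\},\qquad \operatorname{cost}(\omega)=\sum_\gamma(1-\omega_\gamma)_+,
$$
$$
\Lambda_p(M)=\inf\{\operatorname{cost}(\omega):\ |A(\omega)\setminus\{0\}|\ge M\}.
$$
The function $\Lambda_p$ is nondecreasing and vanishes for $M\le0$. Finally, let
$$
\begin{aligned}
L^*(n,p)&=\min\{L\ge1:\ \Lambda_p(n-L)<n\},\\
L^\circ(n,p)&=\min\{L\ge1:\ \Lambda_p(n-L-q)<n-3q\text{ for some integer }q\ge0\}.
\end{aligned}
$$
Since $\Lambda_p(1)=1$, we have $L^\circ\le L^*\le n-1$. The number $L^\circ$ is needed only for IT errors, which can discard $q$ readings as outliers.

**Theorem 1.** *Assume (G1) and (G2). For any numbers of levels and curves, the following hold.*

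*(i) If $L\ge L^*(n,p)$, then $\sup\ell=\infty$ for every data set under each of the three error laws. Also $\sup\tilde\ell=\infty$.*

*(ii) If $L<L^*(n,p)$, then $\sup\ell<\infty$ for Lebesgue-almost every data set under GP and ETP errors. The same holds under IT errors if $L<L^\circ(n,p)$.*

*(iii) Under GP or ETP errors, let $P(\sigma)$ be the supremum of the density of one curve over its mean and kernel parameters. For almost every value of that curve,*
$$
\lim_{\sigma\to0}\frac{\log P(\sigma)}{\log(1/\sigma)}=\{n-\Lambda_p(n-L)\}_+ .
$$

In (i) the divergence occurs with the spline coefficients held fixed, so no roughness penalty prevents it. Adding curves does not prevent it either, because each further curve can absorb its errors into its own random effect.

### 3.2. Size of the threshold

Let $g(m)=(1+m)\log(1+m)-m\log m$, the entropy of the geometric distribution on $\mathbb N$ with mean $m$. It is increasing, and $g(1)=\log4$.

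**Theorem 2.** *The following statements hold for $L^*$, and also with $L^\circ$ in place of $L^*$.*

*(a) For every $\delta>0$ there is $n_0$ such that*
$$
L^*(n,p)=\Big\lfloor\frac{n-p}2\Big\rfloor+2\qquad\text{whenever } n\ge\max\{n_0,(4+\delta)^p\}.
$$
*For $p=1$ the formula holds for all $n\ge6$. It is an upper bound for all $n\ge p+3$.*

*(b) If $n\to\infty$ and $(\log n)/p\to h\in(0,\log4]$, then*
$$
\frac{L^*(n,p)}n\to\frac m{1+m},\qquad\text{where } g(m)=h .
$$

*(c) Fix an integer $d\ge2$. If $n\to\infty$, $p/n^{1/d}\to\infty$ and $p/n^{1/(d-1)}\to0$, then*
$$
L^*(n,p)\sim\frac{d}{(d!)^{1/d}}\;n^{1-1/d}.
$$

The limit in (b) is below $1/2$ when $h<\log4$, so the constant 4 in (a) cannot be reduced. In (a), an extremal path uses a high-degree polynomial in one covariate and linear terms in the rest. In (b) and (c), it uses interactions among many covariates. Taking $d=2$ in (c) gives $L^*\sim\sqrt{2n}$.

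### 3.3. Robustness

Every marginal density is at most a constant times $\sigma^{-n}$. Hence, when $\sup\ell=\infty$, no maximizer exists and every maximizing sequence has $\sigma\to0$. The next theorem counts the readings needed to cause this failure below the threshold.

**Theorem 3.** *Assume (G1), (G2) and $L<L^*=L^*(n,p)$.*

*(i) For every data set and any chosen curve, at most $L^*-L$ readings of that curve can be altered so that $\sup\ell=\infty$ under all three error laws, and $\sup\tilde\ell=\infty$.*

*(ii) For almost every data set, $\ell$ remains bounded above under GP and ETP errors after arbitrary alteration of fewer than $L^*-L$ readings in each curve. The same holds under IT errors with $L^\circ$ in place of $L^*$.*

Thus ETP errors tolerate exactly as many altered readings as Gaussian errors before the likelihood degenerates. In the range of Theorem 2(a), so do IT errors. As a fraction of the data, the number required is $(L^*-L)/(n\sum_iJ_i)$, which tends to zero as curves are added. The bounded influence statement of Zhang et al. (2018) therefore cannot be strengthened to a breakdown point for the global maximizer that stays positive as the number of curves grows.

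## 4. Examples

**One covariate.** Take $n=11$ and $L=7$. By (G2), any curve is a spline plus a quartic polynomial in $u$. Set $\theta_1=x$, $\theta_0=x^{-4}$ and $\eta_1=1$, and let $x\to0$. By Lemma 2, the monomial $u^j$ receives variance of order $x^{j-4}$ for $0\le j\le10$. The quartic residual therefore has a bounded quadratic form, while $\det K$ is of order $x^{55-44}=x^{11}$. The noise-free density grows like $x^{-11/2}$. With $L=6$, the likelihood is almost surely bounded along every path.

At the training sizes used by Zhang et al. (2018), the thresholds for all three error laws are as follows.

| $n$ | 11 | 20 | 21 | 30 |
|---|---|---|---|---|
| $L^*(n,1)$ | 7 | 11 | 12 | 16 |

We draw no conclusion about their reported fits. They do not state $L$, and their simulated covariate $u=0.2t$ is itself a spline, so it violates (G2). For $p=1$ and $n\ge4$, however, the proof of Theorem 1(i) needs only distinct covariate values and that $\mathcal S$ and the polynomials in $u$ of degree below $\lfloor n/2\rfloor$ span $\mathbb R^n$.

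**Several covariates.** Take $n=365$ and $p=10$. The weight $\omega_\gamma=|\gamma|-3$ has 285 nonconstant monomials in $A(\omega)$. Its cost is $1+11+66+286=364<n$. Hence $L^*(365,10)\le80$, less than a quarter of the number of readings.

## 5. Conclusion

For covariates in general position and GP or ETP errors, one combinatorial function decides whether the likelihood of model (1.1) is bounded, how fast the likelihood of a curve diverges, and how many altered readings the fit can withstand. The answers are the same for both laws.

These results concern the global supremum over unrestricted parameters. They do not rule out useful local maxima. A positive lower bound on $\sigma$ makes $\ell$ bounded, and finite precision may also act as an implicit constraint (Scott, 2026). Below the threshold, we do not claim that the supremum is attained or that $\tilde\ell$ is bounded. For IT errors we leave open the range $L^\circ\le L<L^*$. It is empty in Theorem 2(a) and has length $o(L^*)$ in Theorem 2(b) and (c).

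## Appendix A. Boundedness and robustness

In this appendix, positive constants $c,C$ may depend on the design, the data and $\nu$, but not on the parameters being fitted. We write $\phi(r;\Sigma)$ for the $N(0,\Sigma)$ density.

**Lemma 1.** *For any $\mathcal S$, conditions (G1) and (G2) hold for almost every $(u_1,\dots,u_n)\in\mathbb R^{np}$.*

**Proof.** There are countably many determinant conditions, so it suffices to show that each determinant is a nonzero polynomial in the $u_{lk}$. In (G1), distinct permutations in the expansion give distinct monomials.

In (G2), by enlarging or shrinking $A$ we may take $|A|=n-\dim\mathcal S_Q$. Let $F$ be a basis matrix of $\mathcal S_Q$. Then $\det[F,(v_\gamma)_{\gamma\in A}]$ is a sum over injections $\iota:A\to\{1,\dots,n\}$. Each term is $\pm\prod_\gamma u_{\iota(\gamma)}^\gamma$ times the minor of $F$ on the remaining rows. These monomials are distinct because the $\gamma$ are distinct and nonconstant. At least one of the minors is nonzero. ♯

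The next lemma is a form of the flat-limit expansion that is uniform over all anisotropic length-scales. Put $\bar\theta_k=\min(\theta_k,1/2)$ and
$$
\lambda_\gamma=\theta_0\prod_{k=1}^p\bar\theta_k^{\gamma_k}+\sum_{k=1}^p\eta_k\mathbf 1\{\gamma=1_k\},\qquad G=\sum_{|\gamma|<n}\lambda_\gamma v_\gamma v_\gamma^\top .
$$

**Lemma 2.** *If each covariate takes $n$ distinct values, as it does under (G1), then $cG\preceq K\preceq CG$ for all kernel parameters.*

**Proof.** The linear terms of $K$ and $G$ agree, so we may take $\eta=0$ and $\theta_0=1$.

Suppose first that some $\theta_k\ge1/2$. Both matrices are bounded above. The powers of the $k$th covariate form a nonsingular Vandermonde matrix, so $G\succeq cI$. The one-dimensional Gaussian correlation matrix of that covariate is positive definite, is continuous in $\theta_k$, and tends to $I$ as $\theta_k\to\infty$. It is thus at least $cI$ on $[1/2,\infty)$. Since $K$ is its entrywise product with a correlation matrix, the Schur product theorem gives $K\succeq cI$.

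Now suppose that all $\theta_k<1/2$. Put $z_{lk}=\sqrt{\theta_k}\,u_{lk}$. For $x\in\mathbb R^n$, let $\pi_\gamma=\sum_lx_lz_l^\gamma$. With $\xi\sim N(0,I_p)$,
$$
x^\top Gx=\sum_{|\gamma|<n}\pi_\gamma^2,\qquad x^\top Kx=E|F_\pi(\xi)|^2,\qquad F_\pi(\xi)=\sum_\gamma\frac{\mathrm i^{|\gamma|}\pi_\gamma\xi^\gamma}{\gamma!}.
$$
Normalize $x$ so that $x^\top Gx=1$.

If $|\gamma|\ge n$, write the monomial in an indeterminate $X$ as $X^\gamma=X^\beta X_{k_1}\cdots X_{k_n}$. The polynomial $X^\beta\prod_{l=1}^n(X_{k_l}-z_{lk_l})$ vanishes at every $z_l$. Expanding it gives
$$
|\pi_\gamma|\le H\max_{|\gamma'|<|\gamma|}|\pi_{\gamma'}|,\qquad H=(1+\max_{l,k}|u_{lk}|)^n .
$$
By induction, $|\pi_\gamma|\le H^{|\gamma|}$ for all $\gamma$.

The real arrays $\pi$ satisfying these bounds and $\sum_{|\gamma|<n}\pi_\gamma^2=1$ form a compact set in the product topology. On this set $|F_\pi(\xi)|\le e^{H\|\xi\|_1}$, so $E|F_\pi(\xi)|^2$ is continuous by dominated convergence. It is positive because $F_\pi$ is a nonzero entire function. Hence it lies between two positive constants. ♯

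**Lemma 3.** *Suppose that within each curve every covariate takes distinct values. If $\operatorname{cost}(\omega)<n$ and one curve lies in $\mathcal S+\operatorname{span}\{v_\gamma:\gamma\in A(\omega)\}$, then $\sup\ell=\infty$ under all three error laws, and $\sup\tilde\ell=\infty$.*

**Proof.** Every member of $A(\omega)$ has degree below $n$, since otherwise its divisors alone would cost more than $n$. Fix the level mean so that the residual of the given curve is $r=\sum_{\gamma\in A(\omega)}b_\gamma v_\gamma$. For this curve, take
$$
\theta_0=\zeta^{-T},\qquad\theta_k=\zeta^{w_k},\qquad\eta_k=\zeta^{\omega_{1_k}} .
$$
For small $\zeta$ we have $\zeta^{\omega_\gamma}\le\lambda_\gamma\le2\zeta^{\omega_\gamma}$. The Cauchy–Schwarz inequality gives
$$
r^\top G^{-1}r\le\sum_{\gamma\in A(\omega)} b_\gamma^2/\lambda_\gamma\le C .
$$

Let $0\le s\le2\zeta$, and give each coordinate vector weight 1. Any $n$ distinct monomials or coordinate vectors have total weight at least $n-\operatorname{cost}(\omega)$. The Cauchy–Binet formula therefore gives $\det(G+sI)\le C\zeta^{n-\operatorname{cost}(\omega)}$. By Lemma 2,
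$$
\phi(r;K+sI)\ge c\,\zeta^{-\{n-\operatorname{cost}(\omega)\}/2},\qquad 0\le s\le2\zeta. \tag{A.1}
$$

Fix the other level means and the kernels of all other curves. For any curve with fixed residual $r$ and fixed $K\succ0$, the marginal density is $E\phi(r-\sigma\varepsilon;K)$. It tends to $\phi(r;K)>0$ as $\sigma\to0$, by bounded convergence. Letting first $\sigma\to0$ and then $\zeta\to0$ in (2.3), and using (A.1) with $s=0$, proves $\sup\ell=\infty$.

For $\tilde\ell$, let $f$ be the density of $\sqrt{R_1}Z_1$. The Gaussian approximation for one curve is
$$
(2\pi)^{n/2}\det(K^{-1}+D)^{-1/2}\,\phi(r-\sigma\hat z;K)\prod_l\sigma^{-1}f(\hat z_l).\tag{A.2}
$$
Here $\hat z$ maximizes $\phi(r-\sigma z;K)\prod_lf(z_l)$, and $D=-\sigma^{-2}\operatorname{diag}\{(\log f)''(\hat z_l)\}$.

Comparison with $z=0$ shows that $\hat z$ stays bounded as $\sigma\to0$ and that each limit point maximizes $\prod_lf(z_l)$. Thus $\hat z\to0$. Since $(\log f)''(0)<0$, expression (A.2) is well defined for small $\sigma$. It tends to $\phi(r;K)$ times a positive constant depending only on $n$ and $\nu$. The same two limits now give $\sup\tilde\ell=\infty$. ♯

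The converse uses a projection bound on the quadratic form, similar in spirit to Lemma 8 of Muré (2018).

**Lemma 4.** *Assume (G1). Let $\mathcal S$ be any subspace of dimension $L<n$ containing the constants, and put $\kappa=\{n-\Lambda_p(n-L)\}_+$. For almost every $y$, the following hold uniformly in $\mu\in\mathcal S$, $\sigma$ and the kernel parameters.*

*(a) $\phi(y-\mu;K+\sigma^2I)\le C(1+\sigma^{-\kappa})$.*

*(b) If $L<L^\circ(n,p)$, then for all $R_1,\dots,R_n>0$,*
$$
\phi\{y-\mu;K+\sigma^2\operatorname{diag}(R_l)\}\le C\prod_l\max(R_l,R_l^{-1/2}).
$$

**Proof.** First let all $R_l\ge1$, and put $\Sigma=K+\sigma^2\operatorname{diag}(R_l)$. Call the vectors $v_\gamma$ with $|\gamma|<n$ and the vectors $e_l$ *generators*. Assign them variances $\lambda_\gamma$ and $\sigma^2R_l$, respectively. By Lemma 2, $\Sigma$ is comparable to the sum of $\lambda_v\,vv^\top$ over the generators $v$.

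Only finitely many proper subspaces are spanned by $\mathcal S$ and a set of generators. Take $y$ outside their union, so that its distance from each is at least $c$.

*Step 1: the quadratic form.* Let $\lambda_*$ be the largest number such that $\mathcal S$ and the generators of variance at least $\lambda_*$ span $\mathbb R^n$. Then $\mathcal S$ and the generators of variance greater than $\lambda_*$ span a proper subspace. Let $x$ be the unit vector along the component of $y$ orthogonal to it. We have $x^\top(y-\mu)\ge c$ and $x^\top\Sigma x\le C\lambda_*$, so
$$
(y-\mu)^\top\Sigma^{-1}(y-\mu)\ge c/\lambda_* .
$$
Give each generator the weight $\omega_v=\log(\lambda_*/\lambda_v)$. For any basis $B$ of $\mathbb R^n$ consisting of generators, Cauchy–Binet gives $\det\Sigma\ge c\prod_{v\in B}\lambda_v$. Hence
$$
\phi(y-\mu;\Sigma)\le C\lambda_*^{-n/2}e^{-c/\lambda_*}\exp\Big(\frac12\sum_{v\in B}\omega_v\Big).\tag{A.3}
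$$

*Step 2: choice of basis.* Define $\omega_\gamma=\log(\lambda_*/\lambda_\gamma)$ for all $\gamma$. This is a weight in the sense of Section 3.1, with $w_k=-\log\bar\theta_k$. Put $a=\log(\lambda_*/\sigma^2)$. Every coordinate vector has weight at most $a$. Let $q$ be the number of coordinate vectors of nonpositive weight. We claim that some basis satisfies
$$
\sum_{v\in B}\omega_v\le a_+\{n-q-\Lambda_p(n-L-q)\}_+ .\tag{A.4}
$$
If $q=n$, take the coordinate basis. Otherwise $a>0$. The definition of $\lambda_*$ and the fact that $v_0\in\mathcal S$ give $|A(\omega)\setminus\{0\}|\ge n-L-q$.

Order the weights of the monomials of degree below $n$ as $\omega_{(1)}\le\omega_{(2)}\le\cdots$. Take the $q$ coordinate vectors above, together with those of the first $n-q$ monomials that have weight below $a$. These vectors are independent by (G1). Complete them to a basis with further coordinate vectors. With $a'=\min(a,\omega_{(n-q)})$,
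$$
\sum_{v\in B}\omega_v\le\sum_{i\le n-q}\min(\omega_{(i)},a').
$$
If $a'\le0$, this proves (A.4). Suppose that $a'>0$. Every monomial outside the first $n-q$ has weight at least $a'$. This includes those of degree at least $n$, each of which has $n$ divisors of degree below $n$ and of no greater weight. The last sum therefore equals
$$
(n-q)a'-\sum_\gamma(a'-\omega_\gamma)_+=a'\{n-q-\operatorname{cost}(\omega/a')\}.
$$
Since $\omega/a'$ is a weight with $A(\omega/a')=A(\omega)$, (A.4) follows.

*Step 3: conclusion.* In (a), all $R_l=1$, so $q$ is $0$ or $n$. By (A.3) and (A.4), the density is at most
$$
C\lambda_*^{-n/2}e^{-c/\lambda_*}\max\{1,(\lambda_*/\sigma^2)^{\kappa/2}\}\le C(1+\sigma^{-\kappa}),
$$
because $\kappa\le n$.

In (b), the condition $L<L^\circ$ bounds the right side of (A.4) by $2qa_+\le2\sum_l\log R_l$. This proves (b) when all $R_l\ge1$.

In general, replace $R_l$ by $R_l'=\max(R_l,1)$. This does not increase the quadratic form. The determinant is affine in each $R_l$ with nonnegative coefficients, so it grows by a factor of at most $\prod_lR_l'/R_l$. Thus the original density is at most $C\prod_lR_l'(R_l'/R_l)^{1/2}$, as required. ♯

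**Proof of Theorem 1.** If $L\ge L^*$, some weight of cost below $n$ has at least $n-L$ nonconstant monomials in $A(\omega)$. By (G2), these monomials and $\mathcal S$ span $\mathbb R^n$. Lemma 3 gives (i).

If $L<L^*$, then $\kappa=0$, and Lemma 4(a) bounds the density of each curve under GP errors. Replacing $\sigma$ by $\sigma\sqrt R$ and averaging gives the ETP case. Averaging Lemma 4(b) gives the IT case, since $E\max(R,R^{-1/2})<\infty$. As PEN is nonnegative, (ii) follows.

For (iii), Lemma 4(a) and $ER^{-\kappa/2}<\infty$ give the upper bound. If $\kappa>0$, use (A.1) with $\zeta=\sigma^2$ and a weight of cost arbitrarily close to $\Lambda_p(n-L)$. For ETP errors, restrict the average to $R\le2$. If $\kappa=0$, any fixed mean and kernel give $\liminf_{\sigma\to0} P(\sigma)>0$. ♯

**Proof of Theorem 3.** Choose $Q$ with $|Q|=L^*-L$ and $\dim\mathcal S_Q=L^*$. Choose a weight of cost below $n$ with at least $n-L^*$ nonconstant monomials in $A(\omega)$. By (G2), the chosen curve lies in $\mathcal S_Q+\operatorname{span}\{v_\gamma:\gamma\in A(\omega)\}$. Subtracting a vector supported on $Q$ puts it in the position required by Lemma 3. This proves (i).

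Conversely, altering the readings in $Q$ has the same effect on a residual as moving the mean within $\mathcal S_Q$. In (ii), $\dim\mathcal S_Q$ is below the relevant threshold. Apply Lemma 4 to each original curve and each of the finitely many spaces $\mathcal S_Q$, and average over the mixing variables as before. ♯

## Appendix B. Size of the threshold

Order the steps so that $w_1\le\cdots\le w_p$. The *pure part* of a weight is the function $w\cdot\gamma-T$ on all monomials. For it, write
$$
A=\{\gamma:w\cdot\gamma\le T\},\qquad N=|A|,\qquad\Gamma=\sum_\gamma(1+T-w\cdot\gamma)_+ .
$$
Clearly $\operatorname{cost}(\omega)\ge\Gamma$. If $A(\omega)$ has more than $p$ nonconstant members, then $w_1\le T$ and
$$
|A(\omega)\setminus\{0\}|=N-1+s,\qquad 0\le s\le p-1,\tag{B.1}
$$
where $s$ counts the linear monomials in $A(\omega)\setminus A$.

A *$k$-chain* is a sequence $\beta,\beta+1_k,\beta+2\cdot1_k,\dots$ with $\beta_k=0$.

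**Lemma 5.** *A chain with $r\ge1$ members in $A$ contributes at least $2r-1$ to $\Gamma$.*

**Proof.** The pure weights of its first $2r-1$ members form an arithmetic progression whose middle term is nonpositive. Their sum is therefore nonpositive. Now use $(1-x)_+\ge1-x$. ♯

The next two lemmas treat a small and a large first step.

**Lemma 6.** *If $p\ge2$, $w_2\le T$ and $w_1\le1/(162p)$, then $\Gamma\ge2N+p$.*

**Proof.** Let $B=\{\beta\in A:\beta_1=0\}$ and $z_\beta=T-w\cdot\beta\ge0$. The 1-chain starting at $\beta\in B$ has at most $z_\beta/w_1+1$ members in $A$. By comparison with an integral, it contributes at least $(1+z_\beta)^2/(2w_1)$ to $\Gamma$. Hence
$$
\Gamma-2N\ge\sum_{\beta\in B}\Big\{\frac{(1-z_\beta)^2}{2w_1}-2\Big\}.\tag{B.2}
$$

Let $b\ge1$ be the number of $\beta\in B$ with $\beta_2\ge1$. For $k\ge2$, the map $\beta\mapsto\beta-1_k+1_2$ shows that at most $b$ members of $B$ have $\beta_k\ge1$. So $|B|\le1+(p-1)b\le pb$.

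Call $\beta$ *good* if $|z_\beta-1|\ge1/3$, and *bad* otherwise. Consider a 2-chain with at least two members in $B$, of which $r$ are bad. If $r\le1$, at least half of these members are good. If $r\ge2$, the bad members are consecutive and $(r-1)w_2<2/3$. The next $r-1$ members then have $z_\beta\in(0,2/3]$, so they lie in $B$ and are good. In either case at least a third are good.

Thus $B$ has at least $b/3$ good members, and (B.2) gives
$$
\Gamma-2N\ge\frac b{54w_1}-2pb\ge p.\qquad ♯
$$

**Lemma 7.** *Fix $m_0>0$ and $h_0>g(m_0)$. Along any sequence of pure weights with $N\to\infty$, $\log N\ge h_0p$ and $w_1\ge1/(162p)$,*
$$
\liminf\Gamma/N\ge1+\psi(m_0),\qquad\text{where }\ \psi(m)=\min\Big\{m,\ \frac{m+m^{-1}}2,\ \frac2{\sqrt3}\Big\}.
$$

The function $\psi$ is nondecreasing, equals $m$ for $m\le1$, and exceeds 1 for $m>1$.

**Proof.** Since $1+\psi<3$, we may assume that $\Gamma\le3N$. Let $F(x)=|\{\gamma:w\cdot\gamma\le x\}|$ and $\Delta=\sum_{\gamma\in A}(T-w\cdot\gamma)$. Then
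$$
\Gamma=\Delta+\int_0^1F(T+x)\,dx\ge\Delta+N.\tag{B.3}
$$
Let $m_k$ be the mean of $\gamma_k$ under the uniform distribution on $A$. On a $k$-chain with $r$ members in $A$, these members satisfy $T-w\cdot\gamma\ge w_k(r-1-\gamma_k)$. Summing gives
$$
\Delta\ge w_km_kN.\tag{B.4}
$$
In particular, $w_km_k\le2$ and $m_k\le324p$.

*Step 1: many nearly equal steps.* Entropy is subadditive, and the geometric distribution maximizes it for a given mean. Hence $\log N\le\sum_kg(m_k)$. Since $g(m_k)\le1+\log(1+324p)$, we must have $p\to\infty$. Moreover, at least
$$
\frac{\{h_0-g(m_0)\}\,p}{1+\log(1+324p)}
$$
indices have $m_k\ge m_0$. Their steps lie in $[1/(162p),2/m_0]$.

Fix $\epsilon>0$, and cover this range by $O(\log p)$ intervals of the form $[\bar w/(1+\epsilon),\bar w]$. One interval contains the steps of a block of $b\to\infty$ of these indices. Let $m\ge m_0$ be the average of $m_k$ over the block. By (B.4),
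$$
\Delta\ge N\bar wm/(1+\epsilon).\tag{B.5}
$$

*Step 2: growth of $F$.* We use a standard double count. Fix the exponents outside the block, and let $X$ be a family of monomials of degree $d$ in the block variables. For $\gamma\in X$ and $k$ in the block, count the pair $(\gamma,\gamma+1_k)$ with multiplicity $\gamma_k+1$. Each $\gamma$ is counted $d+b$ times, and each multiple at most $d+1$ times. So $X$ has at least $|X|(d+b)/(d+1)$ such multiples.

Put $M_d=\binom{d+b-1}{b-1}$. By iteration, $X$ has at least $|X|M_{d+j}/M_d$ multiples of block degree $d+j$ with the same outside exponents. The sequence $M_d$ is convex, so
$$
M_{d+j}/M_d\ge1+j(b-1)/(d+1).
$$
Apply this to each part of $A$ with given outside exponents and given block degree. For fixed $j$, the resulting families are disjoint, and their members satisfy $w\cdot\gamma\le T+j\bar w$. The mean block degree on $A$ is $bm$. For large $b$, Jensen's inequality therefore gives, for all $j\ge0$,
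$$
F(T+j\bar w)\ge N\Big(1+j\,\frac{b-1}{bm+1}\Big)\ge N\Big(1+\frac j{(1+\epsilon)m}\Big).\tag{B.6}
$$

*Step 3: optimization.* Since $F$ is nondecreasing, (B.3), (B.5) and (B.6) give
$$
(1+\epsilon)\Big(\frac\Gamma N-1\Big)\ge m\bar w+\frac1m\sum_{j\ge1}(1-j\bar w)_+ .
$$
The right side is piecewise linear in $\bar w$, with breakpoints $1/j$, and it increases for $\bar w\ge1$. Its value at $1/j$ is $m/j+(j-1)/(2m)$. This equals $m$ for $j=1$ and $(m+m^{-1})/2$ for $j=2$. For $j\ge3$ it is at least $\sqrt{2(j-1)/j}\ge2/\sqrt3$. The right side is thus at least $\psi(m)\ge\psi(m_0)$. Let $\epsilon\to0$. ♯

The matching construction must have a cost just below $n$. We use variables of step 1 for the main term and variables of a larger step for fine adjustment.

**Lemma 8.** *Let $2\le j\le d$. Let $b$ be the largest integer with $\binom{b+d+1}{d}<n$, and suppose that $b\ge1$ and*
$$
p\ge b+\frac{(b+d+1)^j}{(b+2)(d-j+1)^{j-1}}.\tag{B.7}
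$$
*Then $L^*(n,p)\le n(\rho+\rho^j)+1$, where $\rho=d/(b+d+1)$.*

**Proof.** Take the pure weight with $T=d$ in which $b$ variables have step 1, $r$ variables have step $j$, and the rest have step $d+1$. Let $C_r(i)$ be the coefficient of $z^i$ in $(1-z)^{-b-2}(1-z^j)^{-r}$. Then
$$
\Gamma=C_r(d),\qquad N=C_r(d)-C_r(d-1).
$$
Since $C_0(i)=\binom{b+i+1}i$, we have $C_0(i-1)\le\rho C_0(i)$ for $i\le d$. Convolution with a nonnegative sequence preserves these inequalities, so they also hold for $C_r$. Consequently
$$
N\ge(1-\rho)C_r(d),\qquad C_{r+1}(d)=\sum_{i\ge0}C_r(d-ij)\le\frac{C_r(d)}{1-\rho^j}.
$$

Choose $r$ maximal with $C_r(d)<n$. We have $C_r(d)\ge C_0(d)+rC_0(d-j)$. The maximality of $b$ gives $n\le C_0(d)+\binom{b+d+1}{d-1}$. Hence
$$
r\le\binom{b+d+1}{d-1}\Big/\binom{b+d+1-j}{d-j}\le\frac{(b+d+1)^j}{(b+2)(d-j+1)^{j-1}},
$$
so (B.7) supplies enough variables. The maximality of $r$ gives $N\ge(1-\rho)(1-\rho^j)n$. Finally, $\Lambda_p(N-1)<n$, so $L^*\le n-N+1$. ♯

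**Proof of Theorem 2.** Since $L^\circ\le L^*$, it suffices to bound $L^*$ from above and $L^\circ$ from below. To prove $L<L^\circ$, we must check that
$$
\Lambda_p(n-L-q)\ge n-3q\qquad(0\le q\le n/3).\tag{B.8}
$$
When $L\le n/2+1$ and $n$ is large, the arguments $n-L-q$ lie in $[n/7,n]$.

*Part (a), upper bound.* Let $n\ge p+3$, $L=\lfloor(n-p)/2\rfloor+2$ and $d=n-L-p+1\ge1$. Take $T=1$ and $w_1=1/d$. For $k\ge2$, take $w_k=2$ and $\omega_{1_k}=0$. Leave all other values pure. Then $A(\omega)$ has $d+p-1=n-L$ nonconstant members, and
$$
\operatorname{cost}(\omega)=(2d+1)+(p-1)=2(n-L)-p+2<n .
$$

*Part (a), lower bound.* We claim that, for large $n\ge(4+\delta)^p$,
$$
\Lambda_p(M)\ge2M-p+2\qquad(M\ge n/7).\tag{B.9}
$$
By (B.1), it suffices to show that each weight admitted in the infimum has cost at least $2N+2s-p$. There are three cases.

1. If $p=1$ or $w_2>T$, then $A$ lies in a single 1-chain. Lemma 5 gives $\operatorname{cost}(\omega)\ge2N-1+s$, which suffices because $s\le p-1$.
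2. If $w_2\le T$ and $w_1\le1/(162p)$, Lemma 6 gives $\operatorname{cost}(\omega)\ge2N+p$.
3. Otherwise $w_1>1/(162p)$. Here $p=O(\log n)$ and $N\ge n/7-p$. Thus $\log N\ge h_0p$ for large $n$, with $h_0=\log(4+\delta/2)$. Choose $m_0>1$ with $g(m_0)<h_0$. Lemma 7 gives $\liminf\Gamma/N>2$ along every sequence of such weights with $n\to\infty$. Hence $\Gamma\ge2N+p$ for all $n\ge n_0(\delta)$.

This proves (B.9). For $L\le\lfloor(n-p)/2\rfloor+1$ it gives $\Lambda_p(n-L-q)\ge n-2q$, and so (B.8) holds.

For $p=1$, the first case gives $\Lambda_1(M)\ge2M+1$ for every $M\ge2$. Let $n\ge6$, $L=\lceil n/2\rceil$ and $M=\lfloor n/2\rfloor-q$. Then $n-3q\le2M+1-q$, which proves (B.8) when $M\ge2$. When $M\le1$ we have $q\ge2$, so $n-3q\le2M-1\le\Lambda_1(M)$.

*Part (b), lower bound.* Fix $0<m_0<m_1<m\le1$. Consider a weight admitted in $\Lambda_p(M)$ with $M\ge n/7$. We have $N\ge M-p$ and $p=O(\log n)$.

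If $w_1\le1/(162p)$, Lemmas 5 and 6 give $\Gamma\ge2N-1$. Otherwise, apply Lemma 7 with $m_1$ and some $h_0\in(g(m_1),h)$ to get $\Gamma\ge(1+m_1-o(1))N$. Thus $\Lambda_p(M)\ge(1+m_0)M$ for large $n$, uniformly in $M\ge n/7$. This gives (B.8) for $L\le nm_0/(1+m_0)$. Let $m_0\uparrow m$.

*Part (b), upper bound.* Fix $m'>m$ and $j\ge2$. In Lemma 8, take $d=\lfloor m'\log n/g(m')\rfloor$. Stirling's formula gives
$$
\log\binom{b+d+1}{d}=b\,g(d/b)+O\{\log(b+d)\}.
$$
The function $b\,g(d/b)$ is homogeneous of degree one in $(b,d)$ and strictly increasing in $b$. Hence $b\sim\log n/g(m')\sim ph/g(m')$. Since $h<g(m')$ and the fraction in (B.7) is bounded, (B.7) holds for large $n$. Also $\rho\to m'/(1+m')$. Apply Lemma 8, and then let $j\to\infty$ and $m'\downarrow m$.

*Part (c), upper bound.* Put $c_d=d/(d!)^{1/d}$ and take $j=2$ in Lemma 8. Then $b\sim(d!\,n)^{1/d}$, and the right side of (B.7) is $O(b)=o(p)$. Thus $L^*\le(1+o(1))c_dn^{1-1/d}$.

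*Part (c), lower bound.* For a family $X$ of monomials, its shadow is $\partial X=\{\beta:\beta+1_k\in X\text{ for some }k\}$. We use the following form of Macaulay's theorem, due to Björner et al. (1987):

> If $X$ consists of $\binom xj$ monomials of degree $j\ge1$, where $x\ge j$ is real, then $|\partial X|\ge\binom{x-1}{j-1}=(j/x)|X|$.

Consider a weight admitted in $\Lambda_p(M)$ with $M\ge n/7$. Apply the theorem to each nonempty degree-$j$ part of $A$ with $j\ge d$. We have $(x-j+1)^j\le j!\,N$. Both $(j!)^{1/j}/j$ and $N^{1/j}$ are nonincreasing in $j$, so $x/j\le1+N^{1/d}/c_d$.

There are only $O(p^{d-1})=o(n)$ monomials of degree below $d$, and $N\ge M-p=(1-o(1))M$. Summing over $j\ge d$ gives
$$
|\partial A|\ge\frac{N-o(n)}{1+N^{1/d}/c_d}\ge(1-o(1))\,c_dM^{1-1/d}.
$$

Since $w_1$ is the smallest step, $\beta\mapsto\beta+1_1$ injects $\partial A$ into $\{\gamma\in A:\gamma_1\ge1\}$. By Lemma 5, the 1-chains that meet $A$ therefore cost at least $N+|\partial A|$. The $s$ extra linear monomials lie outside these chains and cost at least $s$. Using (B.1), for any fixed $\epsilon\in(0,1/2)$ and large $n$,
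$$
\Lambda_p(M)\ge H(M):=M+(1-\epsilon)c_dM^{1-1/d}\qquad(n/7\le M\le n).
$$
On this range $H'\le2$. Moreover, $H(n-L)\ge n$ when $L\le(1-2\epsilon)c_dn^{1-1/d}$ and $n$ is large. This proves (B.8) for such $L$. Let $\epsilon\to0$. ♯
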